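# Bayes-Optimal Exploration with Constraints Cannot Be Approximated

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider Bayesian multi-armed bandits in which the agent's policy must satisfy linear constraints. Variational Bayesian optimistic sampling (VBOS) handles such constraints by convex programming, and has $\tilde O(\sqrt{AT})$ Bayesian regret with $A$ arms and $T$ rounds. We prove that, unless NP = RP, no polynomial-time algorithm improves polynomially on this bound, even on problems where the Bayes-optimal policy beats it by a factor of almost $A$. Specifically, for every $\epsilon>0$, and with independent and identically distributed arms, it is NP-hard to distinguish optimal regret at most $A^\epsilon\sqrt{T/A}$ from optimal regret at least $A^{-\epsilon}\sqrt{AT}$. At $T=A$ the gap is $T^\epsilon$ against $T^{1-\epsilon}$. We extend the result to Beta–Bernoulli arms, to zero-sum games, and to constrained bandits with Gaussian priors, where tractable algorithms can be forced into linear regret. In all of these problems the posterior has a closed form and planning is convex, so the difficulty lies only in exploration. The proof rests on a polynomial-factor NP-hardness theorem for sparse nonnegative solutions of linear equations, which we prove without the PCP theorem.

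## 1 Introduction

Once a prior is fixed, the best way to explore is well defined: it is the *Bayes-optimal* policy, which minimizes Bayesian regret. This policy is generally believed to be intractable, so one uses a substitute such as Thompson sampling [1], information-directed sampling [2], or the VBOS algorithm of O'Donoghue and Lattimore [3]. A particular attraction of VBOS is that it computes its policy by convex optimization. Budgets, safety requirements, opponents and linear parameterizations can therefore be added at little computational cost. Its guarantee, however, is a worst-case rate. It leaves open how much is lost against the Bayes-optimal policy, and whether a better tractable algorithm could recover the loss.

For independent arms there are reasons for hope. Without constraints, the discounted problem is solved exactly by Gittins indices [4], and Thompson sampling makes at most twice as many mistakes as any other policy [5]. Under several kinds of side constraint, the optimal *reward* can be approximated within a constant factor [6].

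The negative results we know of concern other questions. Exact optimization of budgeted learning is NP-hard [7], and planning for restless arms is PSPACE-hard [8]. Computational barriers to learning are also known for succinctly described classes with exponentially many states or actions [9, 10, 11]. None of these rules out near-optimal regret for an explicit list of independent, stationary arms.

In this paper we show that linear constraints make near-optimal regret unattainable in polynomial time, by essentially the largest possible margin.

### 1.1 Contributions

1. We prove that, with i.i.d. arms and known linear constraints, the Bayes-optimal regret is NP-hard to approximate within $A^{1-\epsilon}$. The upper end of the gap matches the regret bound of VBOS.
2. We prove a gap of $T^{1/2+\epsilon}$ against $T^{1-\epsilon}$ for Bernoulli arms with uniform priors and linearly parameterized policies.
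3. We prove corresponding results for zero-sum games and for constrained bandits with independent Gaussian priors.
4. We prove that the sparsest nonnegative solution of a linear system in $d$ unknowns is NP-hard to approximate within $d^{1/4-\epsilon}$. A robust form of this statement drives all the other results.

### 1.2 Preliminaries

There are $A\ge2$ arms, whose mean rewards $\mu\in[0,1]^A$ are drawn from a known prior. The agent is also given a nonempty polytope of allowed policies,
$$
\Pi=\{\pi\in\Delta_A \mid F\pi+F'y=0\text{ for some }y\ge0\},
$$
where $\Delta_A$ is the probability simplex and $F,F'$ are integer matrices. We call the constraints *explicit* if there are no auxiliary variables $y$.

In round $t$ the agent chooses $\pi^t\in\Pi$, plays $a_t\sim\pi^t$, and observes a reward with mean $\mu_{a_t}$. The noise is independent and standard Gaussian unless stated otherwise. We write $\mathbb E^t$ for expectation given the history before round $t$. With $V^\star=\max_{\pi\in\Pi}\mu^\top\pi$, define
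$$
\mathrm{BayesRegret}(\mathrm{alg},T)=\mathbb E\sum_{t=1}^T\big(V^\star-\mu^\top\pi^t\big),
\qquad
\mathrm{OPT}=\inf_{\mathrm{alg}}\mathrm{BayesRegret}(\mathrm{alg},T).
$$
The infimum places no limit on computation. An algorithm is *tractable* if it runs in randomized time polynomial in $T$ and the size of the instance, reading observations to polynomially many bits. Throughout, $\epsilon\in(0,1/4)$ is an arbitrary constant.

## 2 Constrained policies and tractable exploration

We first record what convex optimization achieves, and then show that it cannot be improved. All proofs are in the appendix.

### 2.1 The guarantee from optimism

Let $\Psi_a^t$ be the posterior cumulant generating function of $\mu_a-\mathbb E^t\mu_a$. The optimism map of [3] is the concave function
$$
\mathcal G^t(\pi)=\sum_a\pi_a\Big(\mathbb E^t\mu_a+\inf_{\tau>0}\big[\tau\Psi_a^t(1/\tau)-\tau\log\pi_a\big]\Big).
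$$
Constrained VBOS plays a maximizer of $\mathcal G^t$ over $\Pi$. A small adaptation of the analysis in [3] gives our benchmark.

**Proposition 1.** *For every prior on $[0,1]^A$ and every $\Pi$, constrained VBOS has Bayesian regret at most $7\sqrt{AT}\log(2AT)$.*

### 2.2 Sparse policies

The Bayes-optimal agent can do far better. Suppose the arms come in groups, the constraints involve only the total probability of each group, and every group is likely to contain an arm with the highest possible mean. The agent pays once to find such an arm in a group, and afterwards uses that group without regret. It should therefore choose a feasible policy that involves few groups. The next theorem says that it is hard to tell whether such a policy exists.

**Theorem 1.** *For every $\delta\in(0,1)$ there is a deterministic polynomial-time algorithm with the following property. Given a 3-CNF formula $\varphi$, it outputs a matrix $M$ with entries in $\{-1,0,1\}$ and a set $J$ of $N\ge|\varphi|$ columns of $M$. The matrix has at most $N^4$ columns in all, and:*

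*(a) If $\varphi$ is satisfiable, there is a zero-one vector $z$ with $Mz=0$, $z_J\neq0$ and $\|z\|_1\le N^\delta$.*

*(b) If $\varphi$ is unsatisfiable, then for every $z\ge0$ and every set $L$ of at most $N^{1-\delta}$ columns,*
$$
\|z\|_1\le N^\delta\big(\|Mz\|_1+\|z_{J\setminus L}\|_1\big).\tag{1}
$$

The vector $z$ describes distributions of short linear fingerprints of an assignment to $\varphi$. There are distributions for each block of variables in a binary tree, and $M$ enforces local consistency among them. A satisfying assignment gives a solution made of point masses.

An unsatisfiable formula may also have locally consistent distributions. But if they are concentrated on few values, the fingerprints can be decoded, and the decoded assignments can be joined from the leaves to the root. Each level multiplies the error by a constant, so the total loss is a fixed polynomial in the size of $\varphi$. The number of values that can be decoded is an arbitrarily large polynomial, and this creates the gap.

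### 2.3 Regret analysis

Our main result follows.

**Theorem 2.** *Fix a rational $b\ge0$. Consider instances with $D=\lceil A^b\rceil$ and $T=AD^2$, in which the means are i.i.d. uniform on $\{0,1/D\}$. It is NP-hard to distinguish*
$$
\mathrm{OPT}\le A^{\epsilon}\sqrt{T/A}
\qquad\text{from}\qquad
\mathrm{OPT}\ge A^{-\epsilon}\sqrt{AT}.
$$

By Proposition 1, the second threshold is within a factor $\tilde O(A^\epsilon)$ of the largest value that OPT can take. For $b=0$ the two thresholds are $T^\epsilon$ and $T^{1-\epsilon}$.

Theorem 2 uses auxiliary variables to obtain the sharp dependence on $A$. They can be removed by allowing polynomially more arms. The prior can also be replaced by the textbook one.

**Theorem 3.** *With explicit constraints whose coefficients lie in $\{-1,0,1\}$, it is NP-hard to distinguish $\mathrm{OPT}\ge T^{1-\epsilon}$ from*

*(i) $\mathrm{OPT}\le T^\epsilon$, when the means are i.i.d. uniform on $\{0,1\}$;*

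*(ii) $\mathrm{OPT}\le T^{1/2+\epsilon}$, when the means are i.i.d. uniform on $[0,1]$ and the rewards are Bernoulli.*

The lower bound in this theorem holds even if only the average policy $T^{-1}\sum_t\pi^t$ is required to lie in $\Pi$, almost surely.

The regret of a tractable algorithm can be estimated by simulation. Hardness of the optimal value therefore implies hardness of acting well.

**Corollary 1.** *Suppose that NP $\ne$ RP. In each of Theorems 2–5, let $u<U$ be the two thresholds. No tractable algorithm has Bayesian regret at most $U-1$ on all instances with $\mathrm{OPT}\le u$.*

## 3 Connections and interpretations

**The source of the difficulty.** Intractability in Bayesian exploration is often attributed to inference. In Theorems 2 and 3 the posterior is a product of two-point or Beta distributions, and the best policy for known means solves a linear program. What is hard is choosing which of many equally good policies to learn. Settling for a policy that is cheap to learn is the principle behind many-armed bandit strategies [12] and satisficing [13]. Our results show that under constraints this choice can be both very valuable and intractable.

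**Linear parameterization.** In Theorem 3 the set $\Pi$ is the intersection of the simplex with a linear subspace. It is thus a linearly parameterized policy class of the kind proposed in [3]. Proposition 1 bounds the regret of VBOS against the best policy in any such class. Theorem 3 shows that no tractable method can also be nearly Bayes-optimal for every such class.

**Sparse solutions of linear systems.** Add the equation $\sum_jz_j=1$ to $Mz=0$. In case (a) of Theorem 1 there is a nonnegative solution with at most $N^\delta$ nonzero entries. In case (b) every nonnegative solution has more than $N^{1-\delta}$. There are $d\le N^4$ unknowns, so the minimum support is NP-hard to approximate within $d^{1/4-\epsilon}$. The classical hardness factor for such problems is $2^{\log^{1-\epsilon}d}$, under a stronger complexity assumption [14, 15].

Several ingredients of our proof have precedents:

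- Locally consistent distributions come from linear programming hierarchies [16].
- Dispersers and lossless condensers were used to create approximation gaps in [17, 18], and hashing was used for this purpose in [19].
- Recovering an assignment from short consistent lists is the theme of the "baby PCP" theorems [20, 21].
- We recall that a recent announcement of polynomial-factor hardness for decoding and lattice problems also avoids PCPs, using tables of Reed–Solomon evaluations [22]. That suggested tabulating fingerprints here.

The fingerprints themselves are the expanders of Guruswami, Umans and Vadhan [23].

## 4 Bilinear saddle-point problems

In the saddle-point model of [3] the agent may use any policy in $\Delta_A$. There is an unknown matrix $R\in\mathbb R^{m\times A}$ and a known convex set $\Lambda$, and regret is measured against
$$
V^\star=\max_{\pi\in\Delta_A}\min_{\lambda\in\Lambda}\lambda^\top R\pi.
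$$
We treat both special cases studied there. In our instances each entry of $R$ is either a known integer of polynomial magnitude or an unknown, and the unknowns are i.i.d.

### 4.1 Zero-sum two-player games

Here $\Lambda=\Delta_m$. An opponent sees the history and $\pi^t$, and chooses a row without seeing $a_t$. The agent earns the selected entry of $R$, and observes the row and a noisy copy of that entry. The regret of an algorithm is its worst-case Bayesian regret over opponents.

**Theorem 4.** *For games whose unknown entries are i.i.d. uniform on $\{0,1\}$, it is NP-hard to distinguish $\mathrm{OPT}\le T^\epsilon$ from $\mathrm{OPT}\ge T^{1-\epsilon}$. This holds whether or not the opponent knows $R$.*

### 4.2 Constrained bandits

Here the first row $R_1$ contains the rewards, and the remaining rows $R'$ express constraints $R'\pi\ge0$. Playing an arm reveals its column with noise. For $p\in\{1,2\}$, the payoff of a policy is
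$$
R_1\pi-C\,\|(R'\pi)^-\|_p,
$$
where $v^-=\max(-v,0)$ entrywise. This equals $\min_{\lambda\in\Lambda}\lambda^\top R\pi$ when $\lambda_1=1$ and the other multipliers are nonnegative with dual norm at most $C$. The choice $p=2$ gives the payoff used in [3], and $p=1$ charges for the total violation.

**Theorem 5.** *Let $p\in\{1,2\}$. Consider constrained bandits with known rewards in $\{0,1\}$, with unknown constraint entries i.i.d. $\mathcal N(0,1)$, and with $C\le T^{1-1/p+\epsilon}$. It is NP-hard to distinguish*
$$
\mathrm{OPT}\le T^{1-1/p+\epsilon}
\qquad\text{from}\qquad
\mathrm{OPT}\ge T-1.
$$

These instances contain an idle arm that is always feasible and has regret at most $T$. A tractable algorithm therefore cannot guarantee to do appreciably better than idling, even when the Bayes-optimal agent collects almost all of the available reward.

## 5 Conclusion

We showed that under linear constraints the Bayes-optimal policy cannot be approximated, even with independent and identically distributed arms. Unless NP = RP, the $\sqrt{AT}$ rate of VBOS is essentially the best that a tractable algorithm can guarantee, including on problems whose optimal regret is smaller by a factor of almost $A$.

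These are worst-case results, and the reductions use polynomially many constraints. They do not address a fixed number of constraints, or structured polytopes such as those of matroids and flows. Finding the constraint families that permit nearly Bayes-optimal exploration is a natural next step.

## References

[1] W. R. Thompson. On the likelihood that one unknown probability exceeds another in view of the evidence of two samples. *Biometrika*, 1933.

[2] D. Russo and B. Van Roy. Learning to optimize via information-directed sampling. *Operations Research*, 2018.

[3] B. O'Donoghue and T. Lattimore. Variational Bayesian optimistic sampling. *NeurIPS*, 2021.

[4] J. C. Gittins. Bandit processes and dynamic allocation indices. *J. Royal Statistical Society B*, 1979.

[5] M. Sellke and G. Valiant. Thompson sampling is 2-competitive for mistakes. arXiv:2607.12389, 2026.

[6] S. Guha and K. Munagala. Approximation algorithms for Bayesian multi-armed bandit problems. arXiv:1306.3525, 2013.

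[7] O. Madani, D. Lizotte and R. Greiner. Active model selection. *UAI*, 2004.

[8] C. Papadimitriou and J. Tsitsiklis. The complexity of optimal queuing network control. *Mathematics of Operations Research*, 1999.

[9] D. Kane, S. Liu, S. Lovett and G. Mahajan. Computational-statistical gaps in reinforcement learning. *COLT*, 2022.

[10] N. Golowich, A. Moitra and D. Rohatgi. Exploration is harder than prediction. *FOCS*, 2024.

[11] N. Brukhim, A. Pacchiano, M. Dudík and R. Schapire. On the hardness of bandit learning. *COLT*, 2025.

[12] D. Berry, R. Chen, A. Zame, D. Heath and L. Shepp. Bandit problems with infinitely many arms. *Annals of Statistics*, 1997.

[13] D. Russo and B. Van Roy. Satisficing in time-sensitive bandit learning. *Mathematics of Operations Research*, 2022.

[14] S. Arora, L. Babai, J. Stern and Z. Sweedyk. The hardness of approximate optima in lattices, codes, and systems of linear equations. *JCSS*, 1997.

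[15] E. Amaldi and V. Kann. On the approximability of minimizing nonzero variables or unsatisfied relations in linear systems. *Theoretical Computer Science*, 1998.

[16] H. Sherali and W. Adams. A hierarchy of relaxations between the continuous and convex hull representations for zero-one programming problems. *SIAM J. Discrete Mathematics*, 1990.

[17] C. Umans. Hardness of approximating $\Sigma_2^p$ minimization problems. *FOCS*, 1999.

[18] A. Ta-Shma, C. Umans and D. Zuckerman. Lossless condensers, unbalanced expanders, and extractors. *Combinatorica*, 2007.

[19] D. Marx. Completely inapproximable monotone and antimonotone parameterized problems. *JCSS*, 2013.

[20] L. Barto and M. Kozik. Combinatorial gap theorem and reductions between promise CSPs. *SODA*, 2022.

[21] V. Guruswami, X. Ren and S. Sandeep. Baby PIH: parameterized inapproximability of Min CSP. *CCC*, 2024.

[22] OpenAI. Announcement of polynomial-factor hardness for the closest vector problem, 2026.

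[23] V. Guruswami, C. Umans and S. Vadhan. Unbalanced expanders and randomness extractors from Parvaresh–Vardy codes. *J. ACM*, 2009.

[24] M. Cheraghchi. *Applications of Derandomization Theory in Coding*. PhD thesis, EPFL, 2010.

[25] V. Shoup. New algorithms for finding irreducible polynomials over finite fields. *Mathematics of Computation*, 1990.

[26] P. Auer, N. Cesa-Bianchi and P. Fischer. Finite-time analysis of the multiarmed bandit problem. *Machine Learning*, 2002.

## A Appendix

### A.1 Proof of Proposition 1

Let $\pi^\star$ be optimal for $\mu$, and draw $I\sim\pi^\star$. The posterior law of $I$ is $\bar\pi=\mathbb E^t\pi^\star$, which lies in $\Pi$ by convexity. When $\bar\pi_a>0$, Lemma 1 of [3] gives, for all $\tau>0$,
$$
\mathbb E^t[\mu_a\mid I=a]\le\mathbb E^t\mu_a+\tau\Psi^t_a(1/\tau)-\tau\log\bar\pi_a.
$$
Hence $\mathbb E^tV^\star=\mathbb E^t\mu_I\le\mathcal G^t(\bar\pi)\le\mathcal G^t(\pi^t)$.

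Suppose arm $a$ has been played $n=n_a^t\ge1$ times, with sample mean $\hat\mu_a$. Put $Z_a^t=\mathbb E^t\exp(n(\mu_a-\hat\mu_a)^2/4)$. The inequality $|\beta x|\le\beta^2/n+nx^2/4$ and Jensen's inequality give
$$
\Psi_a^t(\beta)=\log\mathbb E^te^{\beta(\mu_a-\hat\mu_a)}+\beta\,\mathbb E^t(\hat\mu_a-\mu_a)\le2\beta^2/n+2\log Z_a^t.
$$
The infimum in the definition of $\mathcal G^t$ is therefore at most
$$
4\sqrt{(2\log Z_a^t-\log\pi_a)/(n_a^t+1)}.
$$
By Hoeffding's lemma this also holds when $n_a^t=0$, with $Z_a^t=1$.

Summing over the possible values of $n_a^t$ gives $\mathbb EZ_a^t\le1+\sqrt2(T-1)\le 2T$. Thus $\mathbb E\log\max_aZ_a^t\le\log(2AT)$. Also,
$$
\mathbb E\sum_{t,a}\frac{\pi_a^t}{n_a^t+1}=\mathbb E\sum_t\frac1{n^t_{a_t}+1}\le A(1+\log T).
$$
By Cauchy–Schwarz, the regret is at most
$$
4\sqrt{T\big(\log A+2\log(2AT)\big)}\,\sqrt{A(1+\log T)}\le7\sqrt{AT}\log(2AT).\qquad\square
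$$

### A.2 Fingerprints

Fix an integer $k\ge1$, and let $n\ge\max(k,16)$ be a power of two. Set
$$
\eta=n^{-7},\qquad q=n^{k+9},\qquad K=n^{k^2}/4.
$$
Expectations over indices are uniform. Call a family of maps $(f_i)$ on $\mathbb F_2^n$ *lossless* if
$$
\mathbb E_i|f_i(X)|\ge(1-\eta)|X|\qquad\text{whenever }|X|\le4K.
$$

**Lemma 1.** *There is a lossless family of additive maps $\Gamma_y:\mathbb F_2^n\to\mathbb F_q^k$, indexed by $y\in\mathbb F_q$, that can be constructed and evaluated in time polynomial in $n$.*

*Proof.* We use the following theorem [23, Theorem 3.3]. Let $E$ be an irreducible polynomial of degree $n$ over $\mathbb F_q$, and let $h\ge2$. For a polynomial $g$ over $\mathbb F_q$ of degree less than $n$, put
$$
\Gamma_y(g)=\big((g^{h^l}\bmod E)(y)\big)_{l=0}^{k-1}.
$$
Then every set $X$ of at most $h^k$ such polynomials satisfies
$$
\sum_y|\Gamma_y(X)|\ge\big(q-(n-1)(h-1)k\big)|X|.
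$$

Take $h=n^k$, and identify $x\in\mathbb F_2^n$ with the polynomial having coefficients $x$. We have $h^k=4K$ and $nhk/q\le\eta$, so the family is lossless. Since $h$ and $q$ are powers of two, each map is additive, as observed in [24]. The field and the polynomial $E$ can be constructed deterministically in polynomial time [25]. $\square$

**Lemma 2.** *Let $(f_i)$ be a lossless family with values in $Y$. Let $P$ be a distribution on a subspace $V\subseteq\mathbb F_2^n$, and let $L_i\subseteq Y$ be sets of size at most $K$. If $\mathbb E_iP(f_i(x)\notin L_i)\le\beta$, then there are decoders $d_i:Y\to V$ with*
$$
\mathbb E_iP\big(d_i(f_i(x))\ne x\big)\le2\beta+\eta.
$$

*Proof.* Let $X$ be the set of $x\in V$ such that $f_i(x)\in L_i$ for at least half of the indices $i$. By Markov's inequality, $P(V\setminus X)\le2\beta$.

If $X$ had a subset $X'$ of size $4K$, then
$$
\mathbb E_i|f_i(X')|\le K+\mathbb E_i|\{x\in X':f_i(x)\notin L_i\}|\le3K.
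$$
This contradicts losslessness, so $|X|<4K$.

List $X$ as $x_1,x_2,\dots$ with probabilities $P_1\ge P_2\ge\cdots$, and put $P_{|X|+1}=0$. Let $d_i(u)$ be the first $x_t$ with $f_i(x_t)=u$, or zero if there is none. Let $c_t$ be the fraction of indices $i$ for which $x_t$ is decoded incorrectly. Then
$$
c_1+\dots+c_t=t-\mathbb E_i|f_i(\{x_1,\dots,x_t\})|\le\eta t.
$$
Summation by parts gives $\sum_tP_tc_t\le\eta\sum_tt(P_t-P_{t+1})\le\eta$. Adding the probability of $V\setminus X$ proves the claim. $\square$

### A.3 Proof of Theorem 1

**Construction.** Choose $k$ so large that
$$
2k+30\le\delta k^2
\qquad\text{and}\qquad
(1-\delta)(k^2+10k+12)\le k^2-1.
$$
Add unused variables and repeat clauses so that $\varphi$ has $n$ variables and $n$ clauses, where $n\ge\max(k,16,|\varphi|)$ is a power of two.

For $y\in\mathbb F_q$ and a clause $c$, let $i=(y,c)$ and define
$$
f_i(x)=(\Gamma_y(x),x|_c)\in Y:=\mathbb F_q^k\times\mathbb F_2^3,
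$$
where $x|_c$ lists the values of the three variables in $c$. These $S=nq$ maps are additive and form a lossless family. Write $f_{ij}(x)=(f_i(x),f_j(x))$.

Arrange the variables as the leaves of a complete binary tree. Identify each node with the *block* $B$ of variables below it, and let $V_B$ be the subspace of vectors supported on $B$. The coordinates of $z$ are the entries of the following *tables*, which we regard as nonnegative measures:

- for every block $B$ and all $i,j$, a table $\alpha_{Bi}$ on $Y$ and a table $\nu_{Bij}$ on $Y^2$;
- for every leaf $B$, a table $\ell_B$ on the two-element set $V_B$;
- for every internal block $B$ and all $i,j$, a table $\sigma_{Bi}$ on $Y^2$ and a table $\omega_{Bij}$ on $Y^4$.

The set $J$ consists of the entries of the tables $\alpha_{Bi}$. The rows of $M$ express the following equations.

- **(E0)** Every table has the same total mass as one fixed reference table.
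- **(E1)** The first marginal of $\nu_{Bij}$ is $\alpha_{Bi}$.
- **(E2)** For a leaf $B$, the image of $\ell_B$ under $f_{ij}$ is $\nu_{Bij}$.
- **(E3)** For a block $B$ with children $B_0,B_1$, write a point of $Y^4$ as $(u_0,u_1,v_0,v_1)$. The images of $\omega_{Bij}$ satisfy
$$
(u_0,v_0)\sim\nu_{B_0ij},\qquad (u_1,v_1)\sim\nu_{B_1ij},\qquad (u_0+u_1,\,v_0+v_1)\sim\nu_{Bij},
$$
$$
(u_0,u_1)\sim\sigma_{Bi},\qquad (v_0,v_1)\sim\sigma_{Bj}.
$$
- **(E4)** For the root $B$ and $i=(y,c)$, the table $\alpha_{Bi}$ vanishes on values whose last three bits falsify $c$.

Equalities between measures are written entry by entry. All equations are homogeneous, with coefficients in $\{-1,0,1\}$.

We have $N=(2n-1)S|Y|$, so $n^{k^2}\le N\le n^{k^2+10k+12}$. The number of tables is $s\le10nS^2=10n^{2k+21}$. There are at most $s|Y|^4\le N^4$ columns, and the construction takes polynomial time. The choice of $k$ gives
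$$
5s/\eta\le n^{2k+30}\le N^\delta,
\qquad
N^{1-\delta}\le n^{k^2-1}\le K.\tag{2}
$$

**Proof of (a).** Let $x$ satisfy $\varphi$, and let $x_B\in V_B$ be its restriction to $B$. Make $\alpha_{Bi}$, $\nu_{Bij}$ and $\ell_B$ the unit masses at $f_i(x_B)$, $f_{ij}(x_B)$ and $x_B$. Make $\sigma_{Bi}$ the unit mass at $(f_i(x_{B_0}),f_i(x_{B_1}))$, and $\omega_{Bij}$ the unit mass at
$$
\big(f_i(x_{B_0}),\,f_i(x_{B_1}),\,f_j(x_{B_0}),\,f_j(x_{B_1})\big).
$$
Equations (E0)–(E3) hold by additivity, and (E4) holds because $x$ satisfies every clause. Moreover $z_J\neq0$ and $\|z\|_1=s\le N^\delta$.

**Proof of (b).** Let $\xi=\|Mz\|_1+\|z_{J\setminus L}\|_1$, and let $\rho$ be the mass of the reference table. By (E0), every table has mass within $\xi$ of $\rho$. Hence $\|z\|_1\le s(\rho+\xi)$. If $\rho\le4\xi/\eta$, then (1) follows from (2). We suppose that $\rho>4\xi/\eta$ and show that $\varphi$ is satisfiable.

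Scale $z$ so that $\rho=1$ and $\xi<\eta/4$. Then normalize every table to a probability distribution, which changes it by at most $\xi$ in $\ell_1$ norm. Let $L_{Bi}\subseteq Y$ index the entries of $\alpha_{Bi}$ that belong to $L$. By (2), $|L_{Bi}|\le K$. The normalized tables have three properties:

- each equality of measures in (E1)–(E3) holds within $\eta$ in total variation distance, denoted TV;
- each table in (E4) gives mass at most $\eta$ to its forbidden values;
- $\alpha_{Bi}(Y\setminus L_{Bi})\le\eta$ for all $B$ and $i$.

Write $f_{ij}P$ for the image of a distribution $P$ under $f_{ij}$. Define $e_0=\eta$ and $e_{r+1}=20e_r+48\eta$. We claim that for every block $B$ of height $r$ there is a distribution $P_B$ on $V_B$ with
$$
\mathbb E_{i,j}\,\mathrm{TV}(\nu_{Bij},\,f_{ij}P_B)\le e_r.\tag{3}
$$
For a leaf, take $P_B=\ell_B$ and use (E2). Now suppose that (3) holds, with error $e=e_r$, for the children $B_0,B_1$ of $B$.

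*Step 1: decoding the children.* Fix $b\in\{0,1\}$. By (3), (E1) and the third property above,
$$
\mathbb E_iP_{B_b}\big(f_i(x)\notin L_{B_bi}\big)\le e+2\eta.
$$
Lemma 2 gives decoders $d_{bi}:Y\to V_{B_b}$ with average error at most $2e+5\eta$.

Given $i,j$, call a pair $(u,v)$ *good for $b$* if there is an $x$ with
$$
d_{bi}(u)=d_{bj}(v)=x
\qquad\text{and}\qquad
f_{ij}(x)=(u,v).
$$
The pair $f_{ij}(x)$ is good whenever both decoders recover $x$. So, on average over $i,j$, a pair drawn from $f_{ij}P_{B_b}$ fails to be good with probability at most $4e+10\eta$.

By (3) and (E3), the corresponding probability for $(u_b,v_b)$ under $\omega_{Bij}$ is at most $5e+11\eta$. Let $\gamma_{ij}$ be the probability under $\omega_{Bij}$ that at least one of the two pairs is not good. Then
$$
\mathbb E_{i,j}\gamma_{ij}\le10e+22\eta.
$$

*Step 2: joining the children.* Let $Q_i$ be the law of $d_{0i}(u_0)+d_{1i}(u_1)\in V_B$ when $(u_0,u_1)\sim\sigma_{Bi}$. Under $\omega_{Bij}$, define
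$$
x=d_{0i}(u_0)+d_{1i}(u_1),
\qquad
x'=d_{0j}(v_0)+d_{1j}(v_1).
$$
By (E3), the laws of $x$ and $x'$ are within $\eta$ of $Q_i$ and $Q_j$ respectively. When both pairs are good we have $x=x'$, and additivity gives $f_{ij}(x)=(u_0+u_1,v_0+v_1)$. The law of this last pair is within $\eta$ of $\nu_{Bij}$. Therefore
$$
\mathrm{TV}(Q_i,Q_j)\le\gamma_{ij}+2\eta,
\qquad
\mathrm{TV}(\nu_{Bij},\,f_{ij}Q_i)\le\gamma_{ij}+2\eta.
$$

Set $P_B=\mathbb E_jQ_j$. By convexity, $\mathrm{TV}(Q_i,P_B)\le\mathbb E_j\mathrm{TV}(Q_i,Q_j)$. Taking images does not increase total variation, so
$$
\mathbb E_{i,j}\mathrm{TV}(\nu_{Bij},\,f_{ij}P_B)\le2\,\mathbb E_{i,j}\gamma_{ij}+4\eta\le20e+48\eta.
$$
This proves (3).

*Step 3: the root.* Since $e_{r+1}+3\eta\le20(e_r+3\eta)$, the error at the root is at most $4\eta\cdot20^{\log_2n}\le4\eta n^5$.

Draw $x$ from the root distribution, and draw $i=(y,c)$ uniformly. By (3), (E1) and (E4), the probability that $x$ falsifies $c$ is at most
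$$
4\eta n^5+2\eta\le6/n^2<1/n.
$$
There are $n$ clauses, so some $x$ falsifies none of them. $\square$

### A.4 Common setup for the regret bounds

Apply Theorem 1 with $\delta=\epsilon/4$, padding $\varphi$ so that $N$ is sufficiently large. A linear program decides whether there is a $z\ge0$ with $Mz=0$ and $z_J\ne0$. If there is none, then $\varphi$ is unsatisfiable and the reduction stops. We therefore assume that there is one.

Arms will be *copies* of columns of $M$. For a policy $\pi$, let $z_j(\pi)$ be the total probability of the copies of column $j$. Unless stated otherwise, a column has $w=\lceil\log_2N\rceil^2$ copies. A quantity is *negligible* if it is smaller than every inverse polynomial in $N$, for large $N$. All horizons and coefficients below are polynomial in $N$, so a negligible quantity stays negligible when multiplied by them.

Suppose that $\varphi$ is satisfiable, and let $z$ be the vector from Theorem 1(a). Given an integer $D\ge1$, define the *sparse strategy* as follows. It always keeps the column probabilities proportional to $z$. For its first
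$$
n_0=\lceil2N^\delta w^2D^2\rceil
$$
observations, it divides each column's probability equally among the copies. It then estimates the unknown value of each copy from that copy's first $wD^2$ observations. From then on it uses, in each column, the copy with the largest estimate.

Each copy in use has probability at least $1/(N^\delta w)$ during exploration. By a Chernoff bound, it receives fewer than $wD^2$ observations with probability at most $e^{-w/4}$. The mean of $wD^2$ observations errs by $1/(2D)$ or more with probability at most $2e^{-w/8}$. Hence, except with negligible probability,
$$
\text{all estimates have error less than }1/(2D).\tag{4}
$$

### A.5 Proof of Theorem 2

The arms are the copies of the columns in $J$, so $A=Nw$. The other columns are auxiliary variables. A policy is allowed if $z_J(\pi)$ extends to a nonnegative solution of $Mz=0$. Note that $\sqrt{T/A}=D$ and $\sqrt{AT}=AD$.

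Always $V^\star\le1/D$. Except with probability $N2^{-w}$, every column has a copy of mean $1/D$, and then $V^\star=1/D$.

*Satisfiable case.* By (4), except with negligible probability the sparse strategy commits to copies of mean $1/D$ only. Hence
$$
\mathrm{OPT}\le n_0/D+1\le A^\epsilon D.
$$

*Unsatisfiable case.* Let $\tau=D^2/w$ and $T_0=\lfloor N^{1-\delta}\tau\rfloor\le T$. Let $W_{a,l}$ be the sum of the first $l$ noise variables of arm $a$. By the Gaussian maximal inequality, the event
$$
\mathcal E=\{W_{a,l}\le D/2\text{ for all }a\text{ and all }l\le\tau\}
$$
fails with probability at most $Ae^{-w/8}$, which is negligible.

The posterior is a product over arms. On $\mathcal E$, an arm played $l\le\tau$ times has posterior log-odds at most $W_{a,l}/D+l/(2D^2)\le1$ in favor of the mean $1/D$. Its posterior mean is therefore at most $3/(4D)$.

Fix $t\le T_0$, and let $L$ be the set of columns whose copies have been played more than $\tau$ times in total. Then $|L|\le N^{1-\delta}$. By (1), the policy $\pi^t$ gives probability at least $N^{-\delta}$ to copies of columns outside $L$. So on $\mathcal E$,
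$$
(\mathbb E^t\mu)^\top\pi^t\le\big(1-N^{-\delta}/4\big)/D.
$$
Allowing for the negligible events, each of the first $T_0$ rounds has expected regret at least $N^{-\delta}/(5D)$. Later rounds have nonnegative regret. Thus
$$
\mathrm{OPT}\ge\frac{N^{1-2\delta}D}{10w}\ge A^{1-\epsilon}D.\qquad\square
$$

### A.6 Proof of Theorem 3

Let $T=\lfloor N^{1-\delta}\rfloor$. Give every column of $M$ exactly $w$ copies, where in case (ii) we take $w=\lceil\sqrt T\rceil$. Put
$$
\Pi=\{\pi\in\Delta_A\mid Mz(\pi)=0\}.
$$

*Unsatisfiable case.* Fix any feasible column probabilities, and use the best copy of each column. This shows that $\mathbb EV^\star\ge1-2^{-w}$ in case (i), and $\mathbb EV^\star\ge1-1/(w+1)$ in case (ii). Both bounds are at least $1-N^{-\delta}/4$.

Consider any run, and let $L$ be the set of columns with a copy that is played at some time. Then $|L|\le T$. By (1), the average policy $T^{-1}\sum_t\pi^t$ gives probability at least $N^{-\delta}$ to arms that are never played. Those arms have posterior mean $1/2$ throughout. Hence, on every run,
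$$
\sum_t(\mathbb E^t\mu)^\top\pi^t\le T\big(1-N^{-\delta}/2\big).
$$
Taking expectations gives $\mathrm{OPT}\ge TN^{-\delta}/4\ge T^{1-\epsilon}$.

*Satisfiable case.* In case (i), the sparse strategy with $D=1$ has regret at most $n_0+1\le T^\epsilon$.

In case (ii), run a separate instance of UCB1 on the copies of each column in the support of $z$. Play the uniform distribution over their current choices, and advance only the instance whose arm is sampled. This policy lies in $\Pi$. Since $V^\star\le1$, its regret is at most $N^\delta$ times the expected total shortfall from reward $1$ of a single instance run for $T$ steps.

Let $\mu_{\max}$ be the largest of the $w$ means in a column. Then $\mathbb E(1-\mu_{\max})=1/(w+1)$ and $\mathbb E(1/\mu_{\max})\le2$. Given $\mu_{\max}$, the gaps $g$ of the other copies are uniform on $[0,\mu_{\max}]$. UCB1 plays an arm with gap $g$ at most $8g^{-2}\log T+5$ times in expectation [26, Theorem 1]. Arms with $g\le1/T$ contribute at most $1$ in total. The shortfall is therefore at most
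$$
\frac T{w+1}+1+w\big(16\log^2T+5\big)=O(\sqrt T\log^2T).
$$
It follows that $\mathrm{OPT}\le T^{1/2+\epsilon}$. $\square$

### A.7 Proof of Theorem 4

Use the arms, prior and horizon of Theorem 3(i), and let $G$ be the number of rows of $M$. The first row of $R$ is $\mu^\top$. For each row $l$ of $M$, add two known rows with payoffs $1\pm G\,(Mz(\pi))_l$. Then $V^\star\le1$, and as before $\mathbb EV^\star\ge1-2^{-w}$.

*Satisfiable case.* Use the sparse strategy with $D=1$, counting only the rounds in which the opponent selects the first row. The opponent does not see the sampled arm or its noise in advance, so (4) still holds. Every other row pays exactly $1$ against this strategy. The regret is at most $n_0+1\le T^\epsilon$ against any opponent.

*Unsatisfiable case.* Let the opponent best-respond to $\pi^t$ under the posterior mean of $R$. This takes polynomial time and uses only the history. Let $L$ be the set of columns played so far, and put $z=z(\pi^t)$. By (1), at least one of $\|Mz\|_1$ and $\|z_{J\setminus L}\|_1$ is at least $N^{-\delta}/2$.

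In the first case, a known row pays at most $1-N^{-\delta}/2$. In the second, the first row has posterior expected payoff at most $1-N^{-\delta}/4$. Hence
$$
\mathrm{OPT}\ge T\big(N^{-\delta}/4-2^{-w}\big)\ge T^{1-\epsilon}.\qquad\square
$$

### A.8 Proof of Theorem 5

Give each column in $J$ exactly $w$ copies, and each other column one copy. All these arms have reward $1$. Add an idle arm whose column of $R$ is zero. With $G$ the number of rows of $M$, impose the known constraints $\pm G\,Mz(\pi)\ge0$. For each copy $a$ of a column in $J$, also impose the constraint $\theta_a\pi_a\ge0$, where the $\theta_a$ are i.i.d. $\mathcal N(0,1)$. Set
$$
T=\lfloor N^{1-\delta}\rfloor,
\qquad
C=\big\lceil6N^\delta(Nw)^{1-1/p}\big\rceil\le T^{1-1/p+\epsilon}.
$$
Always $0\le V^\star\le1$. Except with negligible probability, every column in $J$ has a copy with $\theta_a\ge1$, and then $V^\star=1$.

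*Satisfiable case.* Use the sparse strategy with $D=1$ to estimate the $\theta_a$. It satisfies the known constraints exactly, and each exploration round has expected regret at most $1+C$. By (4), except with negligible probability it commits to copies with $\theta_a>0$, and then earns payoff $1$.

The regret of any round is at most $1+C\max_a|\theta_a|$, which has polynomially bounded second moment. By Cauchy–Schwarz, the exceptional event contributes negligibly. Hence
$$
\mathrm{OPT}\le n_0(1+C)+1=O\big(N^{1-1/p+2\delta}w^3\big)\le T^{1-1/p+\epsilon}.
$$

*Unsatisfiable case.* Fix a round, let $L$ be the set of columns played so far, and put $z=z(\pi^t)$. The reward of $\pi^t$ is $\|z\|_1$.

The violations of the known constraints have $\ell_p$ norm at least $G\|Mz\|_\infty\ge\|Mz\|_1$. The violations of the unknown constraints have $\ell_p$ norm at least $(Nw)^{1/p-1}\sum_a\pi_a^t\theta_a^-$. The norm of the full violation vector is at least the average of these two bounds.

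For an arm that has not been played, $\mathbb E^t\theta_a^-=1/\sqrt{2\pi}>1/3$. The posterior expected penalty is therefore at least
$$
3N^\delta\Big(\|Mz\|_1+\tfrac13\|z_{J\setminus L}\|_1\Big)\ge\|z\|_1,
$$
where the last step is (1). So every round has expected payoff at most zero, and $\mathrm{OPT}\ge T\,\mathbb EV^\star\ge T-1$. $\square$

### A.9 Proof of Corollary 1

Suppose such an algorithm exists. Given $\varphi$, construct the corresponding instance and simulate the algorithm on independent draws from the prior. If it exceeds its time bound or returns a policy that is not allowed, substitute a fixed allowed policy. For games, use the polynomial-time opponent of Section A.7.

The finite-precision observations can be simulated with negligible total variation error, and $V^\star$ can be computed to any inverse polynomial accuracy by convex programming. The regret of a run has polynomially bounded variance. Polynomially many runs therefore estimate the Bayesian regret within $1/3$, with probability at least $2/3$.

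This regret is at most $U-1$ if $\varphi$ is satisfiable, and at least $U$ otherwise. Thus 3-SAT is in BPP, which implies NP = RP. $\square$
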